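\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,braket,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\title{The Quantum Space Needed for $a^TBc$\\ Depends on How the Matrix Is Streamed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Klauck and Lim studied the problem of approximating $a^TBc$ when a unit vector $c$, an orthogonal $n\times n$ matrix $B$ and a unit vector $a$ are streamed in this order. Classical algorithms need about $\sqrt n$ bits, whereas a quantum protocol in which one player holds all of $B$ needs only $O(\log n)$ qubits. We determine how much of this advantage is left to a quantum streaming algorithm, which sees $B$ one number at a time. We allow any real $B$ of operator norm at most 1. Our results are the following.
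\begin{enumerate}
\item If $B$ arrives row by row, from left to right, then one pass and $O(\log^3 n)$ qubits suffice for constant additive error.
\item If $B$ arrives through additive updates, then one pass requires $\Omega(\sqrt n/\epsilon)$ qubits for error $n^{-1/2}\le\epsilon\le 1/20$. A classical algorithm matches this up to a logarithm. The hard matrices are not orthogonal.
\item With additive updates, $p$ passes require $\Omega(n^{1/3}/p)$ qubits, even if $B$ is orthogonal and $a^TBc=\pm1$. Two passes and $\tilde O(n^{1/3})$ qubits suffice for constant error.
\item Reordering the entries is enough to destroy the exponential advantage. For error $1/40$ and $\|B\|\le1$ there are explicit fixed orders, listing every entry once, that require $\Omega(n^{1/3})$ qubits in one pass, respectively $\Omega(n^{1/5}/p)$ qubits in $p$ passes.
\end{enumerate}
The main tools are an equator theorem for functions of a Gaussian matrix, and a construction of dilations with small Dirichlet energy for smoothed families of quantum channels.
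\end{abstract}

\section{Introduction}

The number $a^TBc$ is the amplitude obtained by preparing a state $c$, applying an operator $B$ and testing against a state $a$. Klauck and Lim \cite{KL} introduced the problem of approximating it in communication complexity and in data-streaming. For the version in which $B$ is orthogonal and $a^TBc=\pm1$ they gave a classical streaming algorithm with space $O(\sqrt n\log n)$ and a lower bound of $\Omega(n^{1/3})$. The problem contains the vector in subspace problem, for which Wang \cite{Wang} recently raised the $\Omega(n^{1/3})$ bound of Klartag and Regev \cite{KR} to $\Omega(\sqrt n)$. So the classical space complexity is now known up to a logarithm.

The motivation of Klauck and Lim was quantum advantage, and they observed that three players holding $c$, $B$ and $a$ need to send only $O(\log n)$ qubits. That protocol is not a streaming algorithm, because the middle player uses all $n^2$ entries of $B$ at once. The question of this paper is whether a small quantum memory can apply a dense matrix that it cannot store.

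The answer depends on the way the matrix is presented, although the classical complexity does not. The table gives the space for small constant error and $\|B\|\le1$, up to polylogarithmic factors. ``Several'' means between two and polylogarithmically many passes. The classical lower bounds follow from \cite{Wang}, and everything else is proved here.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Presentation of $B$ & Classical & Quantum, one pass & Quantum, several\\
\hline
Row order & $\sqrt n$ & polylog & polylog\\
Worst fixed order & $\sqrt n$ & $n^{1/3}$ to $\sqrt n$ & $n^{1/5}$ to $n^{1/3}$\\
Additive updates & $\sqrt n$ & $\sqrt n$ & $n^{1/3}$\\
\hline
\end{tabular}
\end{center}

Our main results are the two tight lower bounds in the last row. In one pass over additive updates an exponential quantum advantage disappears completely, and with a second pass a polynomial advantage returns. The bound $n^{1/3}$ in that row holds for the original promise problem of \cite{KL}. The other quantum lower bounds are proved for matrices of norm at most 1, and we do not know them for orthogonal matrices. Along the way we confirm the conjecture of \cite{KL} that additive error $\epsilon$ can be achieved classically in space $O(\sqrt n\log n/\epsilon^2)$. In fact the dependence on $\epsilon$ is $1/\epsilon$, and this is optimal for one pass over additive updates even with quantum memory.

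Exponential quantum savings in streaming go back to Le Gall \cite{LG} and Gavinsky et al.\ \cite{GKKRW}. Kallaugher, Parekh and Voronova \cite{KPV} obtained one for a natural problem, maximum directed cut, against one-pass classical algorithms. Closest to our row order algorithm is the work of Zhao et al.\ \cite{Zhao}, who build the oracles of quantum linear algebra algorithms from streamed random samples of the data. In our setting the matrix is dense, the order is deterministic, and each entry is seen once. Voronova \cite{Vor} studies how random order interacts with quantum memory. On the side of lower bounds, Kallaugher and Parekh \cite{KP} ruled out a one-pass quantum advantage for maximum cut. Classical algorithms for additive updates are often analysed by reducing them to linear sketches \cite{LNW}. We work directly with arbitrary quantum channels, on streams of $2n^2$ updates of polynomial size.

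Our lower bounds write $B=B_1+B_2$ with summands of large norm, so that $B$ looks like a small amount of noise on top of $B_1$. For one pass we show that this noise allows the channel that reads $B_1$ to be replaced by an isometry that varies slowly with $B_1$ and does not depend on $c$. The remaining difficulty is that the input state of this isometry does depend on $c$. An equator theorem shows that an $S$-qubit state can direct only about an $S/n$ fraction of the variation towards $c$. For several passes we approximate the acceptance probability by a function of small bandwidth, in the spirit of Razborov's polynomial method \cite{Raz}.

\section{Preliminaries}

\subsection{Quantum Streaming Algorithms}

An algorithm with space $S\ge1$ has a memory of $S$ qubits, which includes its classical bits. For each token of the stream it applies a channel to the memory. The channel may depend on the position, on the number of the pass, and in a Borel measurable way on the token. The output comes from a measurement after the last pass. Running time is not restricted. Algorithms are defined also on streams that violate the promise. In the lower bounds the algorithm may have a free random string, which can be fixed because our arguments are distributional.

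\subsection{Hermite Degree and the Noise Operator}

We refer to \cite{Jan} for this material. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n\times n}$. Functions in $L^2(\gamma)$ may take values in a finite-dimensional Hilbert space. We write $\partial_{ij}$ for the derivative in $X_{ij}$. Its adjoint is $\partial_{ij}^*=X_{ij}-\partial_{ij}$, and the commutator $[\partial_{ij},\partial_{kl}^*]$ is 1 if $(i,j)=(k,l)$ and 0 otherwise. The operator $N=\sum_{i,j}\partial_{ij}^*\partial_{ij}$ multiplies Hermite polynomials of degree $m$ by $m$, and $\langle f,Nf\rangle=\|\nabla f\|^2$. For $\rho^2+\delta^2=1$ the noise operator is
\[(\rho^Nf)(W)=\E_{G\sim\gamma}f(\rho W+\delta G).\]

For $c\in S^{n-1}$, a Gaussian matrix $X$ consists of two independent parts: the vector $Xc$, and the restriction of $X$ to the hyperplane $c^\perp$. Let $N_c$ be the Hermite degree in the $n$ coordinates of $Xc$. It commutes with $N$, and $0\le N_c\le N$. Suppose that $W,W'$ are standard Gaussian matrices that agree on $c^\perp$, while $Wc$ and $W'c$ are $\rho$-correlated and independent of the common part. Then
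\begin{equation}\label{eq:noise}
\E|f(W)-f(W')|^2=2\langle f,(1-\rho^{N_c})f\rangle\le2(1-\rho)\langle f,N_cf\rangle.
\end{equation}

\subsection{Bernstein's Inequality and Interpolation}

\begin{fact}[Bernstein, see \cite{Boas}]\label{bern}
If $\phi(t)=\int_{-d}^de^{\ii tx}\,d\mu(x)$ for a finite complex measure $\mu$, then $\sup_{\mathbb R}|\phi'|\le d\sup_{\mathbb R}|\phi|$.
\end{fact}

\begin{fact}[M.~Riesz, see \cite{Zyg}]\label{riesz}
For every $d\ge1$ there are $t_1,\dots,t_{2d}\in[-1,1]$ and real $w_1,\dots,w_{2d}$ with $\sum_l|w_l|=d$, such that $P'(0)=\sum_lw_lP(t_l)$ for all polynomials $P$ of degree at most $d$.
\end{fact}

This is Riesz's formula for trigonometric polynomials, applied to $P(\sin\alpha)$. With $\alpha_l=(2l-1)\pi/(2d)$ one has $t_l=\sin\alpha_l$ and $w_l=(-1)^{l+1}/(4d\sin^2(\alpha_l/2))$.

\subsection{Coherent States}

Each vector $z$ in a finite-dimensional complex Hilbert space defines a coherent state $\ket z$ in the bosonic Fock space over it. The photon number of $\ket z$ is Poisson distributed with mean $|z|^2$. We use two kinds of unitaries. A phase shift multiplies the coordinates of $z$ by given phases. The displacement $D(w)$ acts by
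\begin{equation}\label{eq:disp}
D(w)\ket z=e^{\ii\operatorname{Im}\langle z,w\rangle}\ket{z+w},
\end{equation}
where the inner product is antilinear in $z$.

\subsection{Precision and Constants}

Tokens are real numbers. Our algorithms may round them to $O(\log n)$ bits, which changes $a^TBc$ and all norms by an arbitrarily small inverse polynomial, and we ignore these errors. Conversely, as in \cite{KL}, rounding turns an algorithm for finite precision inputs, with the corresponding slack in the promise, into one for real inputs. So the lower bounds apply to it.

The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences. The dimension $n$ is sufficiently large, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

\section{The Problem}

The stream consists of the entries of $c\in S^{n-1}$, then a presentation of a real $n\times n$ matrix $B$, then the entries of $a\in S^{n-1}$. In the problem $aBc_\epsilon$ we are promised that $\|B\|\le1$ and must output $a^TBc$ within additive error $\epsilon$. In the problem $aBc$ of \cite{KL} we are promised that $B$ is orthogonal and $a^TBc=\pm1$, and must output the sign. The required success probability is $2/3$. An algorithm for $aBc_\epsilon$ with $\epsilon<1$ solves $aBc$. We always assume $n^{-1/2}\le\epsilon<1$.

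We compare three presentations of $B$.
\begin{itemize}
\item \emph{Row order.} The rows arrive from top to bottom, each from left to right. This is the model of \cite{KL}.
\item \emph{Two sweeps.} A set $F$ of positions is fixed and known to the algorithm. The entries in $F$ arrive in row order, and then the remaining entries arrive in row order.
\item \emph{Turnstile.} The matrix starts at 0 and receives polynomially many updates $(i,j,\Delta)$ of polynomial size, each of which adds $\Delta$ to $B_{ij}$. The promise concerns only the final matrix.
\end{itemize}

\begin{fact}[Wang \cite{Wang}]
Let Alice hold $x\in S^{n-1}$ and let Bob hold a subspace $H$ of dimension $n/2$. Deciding whether $x\in H$ or $x\in H^\perp$ takes $\Omega(\sqrt n)$ bits of interactive randomized communication.
\end{fact}

Take $a=c=x$ and $B=2P_H-I$, where $P_H$ is the projection onto $H$. It follows that classical $p$-pass algorithms for $aBc$ need space $\Omega(\sqrt n/p)$ in each of the three presentations.

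\section{Notations}

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\
\hline
$|x|$, $\|B\|$, $\|B\|_F$ & Euclidean, operator and Frobenius norm\\
$\|f\|$ & Norm of a function in $L^2(\gamma)$\\
$S$, $p$ & Number of qubits and number of passes\\
$N$, $N_c$ & Hermite degree in $X$ and in $Xc$\\
$R_c$ & The bounded positive operator $N_c(1+N/n)^{-1}$\\
$\Phi_X$, $\bar\Phi_W$ & A family of channels, and its smoothing $\E_G\Phi_{\rho W+\delta G}$\\
$\one$, $\mathbb I[\cdot]$ & All-ones vector, and indicator or spectral projection\\
\hline
\end{tabular}
\end{center}

\section{Upper Bounds}

\subsection{Row Order}

The algorithm applies one plane rotation for each entry. Take orthonormal vectors $\ket{\mathrm{in}_j}$ and $\ket{\mathrm{out}_i}$ for $i,j\le n$, and a real parameter $\theta$. On reading $B_{ij}$ apply
\[(I-\theta K_{ij}/2)^{-1}(I+\theta K_{ij}/2),\qquad K_{ij}=B_{ij}\big(\ket{\mathrm{out}_i}\bra{\mathrm{in}_j}-\ket{\mathrm{in}_j}\bra{\mathrm{out}_i}\big).\]
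Let $M(\theta)$ be the block of the product of these $n^2$ rotations that maps the in-space to the out-space. To first order it equals $\theta B$. Bounding the higher orders term by term would bring in the matrix $(|B_{ij}|)$, whose norm can be $\sqrt n$. In row order these terms cancel, for the same reason that triangular truncation has logarithmic norm \cite{KwP}.

\begin{lem}\label{cross}
Let $\|B\|\le1$ and $L=2+\ln n$. For $|\theta|<1/L$ we have $M(\theta)=\sum_{k\ge0}\theta^{2k+1}M_k$, where $M_0=B$ and $\|M_k\|\le L^{2k}$.
\end{lem}

\begin{proof}
Start with a vector $c$ in the in-space. Let $u_{ij}$ be the average of the amplitudes of $\ket{\mathrm{in}_j}$ just before and just after rotation $(i,j)$. Let $v_{ij}$ be the same average for $\ket{\mathrm{out}_i}$. The rotation maps $\psi$ to the solution $\psi'$ of $\psi'-\psi=\theta K_{ij}(\psi+\psi')/2$. So it changes the two amplitudes by exactly $-\theta B_{ij}v_{ij}$ and $\theta B_{ij}u_{ij}$.

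The rotations that touch $\ket{\mathrm{in}_j}$ come in increasing order of $i$, and those that touch $\ket{\mathrm{out}_i}$ come in increasing order of $j$. Let $\chi(m)$ be $1,\frac12,0$ for $m>0$, $m=0$, $m<0$. Adding up the changes gives
\[u=\one c^T-\theta\,\mathcal Cv,\qquad v=\theta\,\mathcal Ru,\qquad (M(\theta)c)_i=\theta\sum_jB_{ij}u_{ij},\]
where
\[(\mathcal Ru)_{ij}=\sum_{j'}\chi(j-j')B_{ij'}u_{ij'},\qquad(\mathcal Cv)_{ij}=\sum_{i'}\chi(i-i')B_{i'j}v_{i'j}.\]

Only arguments $|m|<n$ occur. Regard $\chi$ as a function on $\mathbb Z_{2n}$ with $\chi(n)=\frac12$, and write $\chi(m)=\sum_{-n<l\le n}\hat\chi_l\zeta^{lm}$ with $\zeta=e^{\pi\ii/n}$. Then $\hat\chi_0=\frac12$, the other even coefficients vanish, and for odd $l$ we have $|\hat\chi_l|=|\cot(\pi l/2n)|/(2n)\le1/(\pi|l|)$. Hence $\sum_l|\hat\chi_l|\le L$.

Define a norm on complex matrices by $\|u\|_\star=\inf\sum_s\|x_s\|_\infty|y_s|$, where the infimum is over all decompositions $u=\sum_sx_sy_s^T$. With $Z=\operatorname{diag}(\zeta^j)$,
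\[\mathcal R(xy^T)=\sum_l\hat\chi_l\,\big(\operatorname{diag}(x)BZ^{-l}y\big)\,(Z^l\one)^T.\]
The first vector in each term has length at most $\|x\|_\infty|y|$, and the second has entries of modulus 1. So $\|(\mathcal Ru)^T\|_\star\le L\|u\|_\star$. The same argument for $B^T$ gives $\|\mathcal Cv\|_\star\le L\|v^T\|_\star$. Thus $\mathcal{CR}$ has norm at most $L^2$, and $u=\sum_k(-\theta^2\mathcal{CR})^k\one c^T$.

Finally, the map $u\mapsto(\sum_jB_{ij}u_{ij})_i$ sends $xy^T$ to $\operatorname{diag}(x)By$. It therefore has norm at most 1 from $\|\cdot\|_\star$ to the Euclidean norm, and it sends $\one c^T$ to $Bc$.
\end{proof}

To measure $a^TM(\theta)c$, add three basis vectors and start in $(\ket{\mathrm{ref}}+\ket{\mathrm{src}})/\sqrt2$.
\begin{enumerate}
\item On reading $c_j$, rotate amplitude $c_j/\sqrt2$ from $\ket{\mathrm{src}}$ to $\ket{\mathrm{in}_j}$. The angle is determined by $c_j$ and the running sum $\sum_{j'<j}c_{j'}^2$.
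\item Apply the rotations for $B$. The out-space now holds $\psi=M(\theta)c/\sqrt2$.
\item Let $s_i^2=\sum_{i'\le i}a_{i'}^2$. On reading $a_i\ne0$, rotate in the plane of $\ket{\mathrm{acc}}$ and $\ket{\mathrm{out}_i}$ with cosine $s_{i-1}/s_i$ and sine $a_i/s_i$. The amplitude of $\ket{\mathrm{acc}}$ becomes $\sum_{i'\le i}a_{i'}\psi_{i'}/s_i$.
\item Measure $\ket{\mathrm{ref}}\bra{\mathrm{acc}}+\ket{\mathrm{acc}}\bra{\mathrm{ref}}$. The outcome lies in $\{0,\pm1\}$ and has mean $a^TM(\theta)c$.
\end{enumerate}
This uses $O(\log n)$ qubits. By Lemma \ref{cross}, the function $f(t)=2L\,a^TM(t/2L)c$ has $f'(0)=a^TBc$, and on $[-1,1]$ it is within $2^{1-d}$ of its Taylor polynomial of degree $d$. By Fact \ref{riesz},
\[\Big|\sum_lw_lf(t_l)-a^TBc\Big|\le d\,2^{1-d}\le\epsilon/2\]
for some $d=O(\log(2/\epsilon))$. So pick $l$ with probability $|w_l|/d$, run the test with $\theta=t_l/2L$, and multiply the outcome by $2Ld\operatorname{sgn}(w_l)$. By Chebyshev's inequality it suffices to average $O(L^2d^2/\epsilon^2)$ parallel copies.

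\begin{theorem}\label{row}
In row order, $aBc_\epsilon$ has a one-pass quantum algorithm with space $O(\epsilon^{-2}\log^2(2/\epsilon)\log^3n)$. In particular $aBc$ can be solved with $O(\log^3n)$ qubits.
\end{theorem}

\subsection{Turnstile Streams: One Classical Pass}\label{sec:sample}

Klauck and Lim keep the largest entries of $c$. We use length-squared sampling \cite{DKM} instead, which is unbiased. For a parameter $s$, keep position $j$ independently with probability $p_j=\min\{1,sc_j^2\}$. Put $\tilde c_j=c_j/p_j$ if $j$ is kept and $\tilde c_j=0$ otherwise. At most $s$ positions are kept in expectation, and
\[\E|\tilde c|^2\le1+n/s,\qquad\E\big(a^TB(\tilde c-c)\big)^2=\sum_{j:c_j\neq0}(B^Ta)_j^2\,c_j^2\,\frac{1-p_j}{p_j}\le\frac1s.\]
Let $y=B\tilde c$. By Markov's inequality, with probability at least $0.97$ we keep at most $100s$ positions and
\begin{equation}\label{eq:sample}
|y|\le r:=10\sqrt{1+n/s},\qquad|a^Ty-a^TBc|\le10/\sqrt s.
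\end{equation}
We abort if more positions are kept. Once $\tilde c$ is stored, an update of $B$ is an update of $y$. The sketch of Alon, Matias and Szegedy \cite{AMS} with $s$ counters estimates $a^Ty$ without bias and with variance at most $2r^2/s$. Take $s=\lceil C\sqrt n/\epsilon\rceil$, which is at least $C/\epsilon^2$. Then with probability $0.9$ both errors are at most $\epsilon/2$.

\begin{theorem}\label{classical}
In turnstile streams, $aBc_\epsilon$ has a classical one-pass algorithm with space $O(\sqrt n\log n/\epsilon)$.
\end{theorem}

\subsection{Turnstile Streams: Two Quantum Passes}

We sample $\tilde c$ as before and assume (\ref{eq:sample}). We now estimate $a^Ty$ with $\tilde O(r/\epsilon)$ qubits, in place of about $(r/\epsilon)^2$ counters. The estimate comes from the phase acquired along a loop of displacements. This is a standard effect in quantum optics, used for metrology in \cite{ZYC}. Coherent states with few photons fit into few qubits, as in \cite{AL}.

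Let $d=\lceil C\log n\rceil$, and let $\mathcal V$ be a $(2d+2)$-wise independent family of $n^{O(d)}$ sign vectors \cite{ABI}. For $v\in\mathcal V$ put $\hat a_v=v^Ta$ and $x_v=v^Ty/r$, and let
\[\Psi(t)=\E_v[\hat a_v\sin(tx_v)]\in[-1,1].\]
Then $\Psi'(0)=a^Ty/r$. We have $\E\hat a_v^2=1$ and $\E x_v^{2d+2}\le(d+1)^{d+1}$. So on $[-1,1]$ the function $\Psi$ is within $(d+1)^{(d+1)/2}/(d+1)!\le2^{-d}$ of its Taylor polynomial of degree $d$. By Fact \ref{riesz}, we obtain $a^Ty$ within $\epsilon/2$ if we learn each of the $2d$ numbers $\Psi(t_l)$ within $\epsilon/(4rd)$.

Fix $t$ and $\beta>0$. We use a control qubit and coherent states over $\mathbb C^{\mathcal V}$, with inner product $\langle z,w\rangle=\E_v\bar z_vw_v$. Products of vectors are taken coordinatewise.
\begin{enumerate}
\item Start in an equal superposition of two branches. Branch 0 holds the vacuum and branch 1 holds $\ket{\beta\one}$.
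\item In the first pass over $B$, multiply coordinate $v$ by $e^{-\ii tx_v}$. The exponent is linear in $B$, so this can be done one update at a time.
\item While reading $a$, apply $D(\beta\hat a)$. This can be done one entry at a time, since real displacements compose without phases. By (\ref{eq:disp}) the branches become $\ket{\beta\hat a}$ and $e^{\ii\beta^2\Psi(t)}\ket{\beta e^{-\ii tx}+\beta\hat a}$.
\item In the second pass over $B$, multiply coordinate $v$ by $e^{\ii tx_v}$. Then apply $D(-\beta\one)$ in branch 1, which gives another factor $e^{\ii\beta^2\Psi(t)}$.
\end{enumerate}
Both branches now hold $\ket{\beta e^{\ii tx}\hat a}$, and the control qubit is $(\ket0+e^{2\ii\beta^2\Psi(t)}\ket1)/\sqrt2$. Run $O(\log n)$ copies in parallel for each $2\beta^2=1,2,4,\dots,M$, where $M=\Theta(rd/\epsilon)$ is a large enough power of two. As in Kitaev's phase estimation \cite{Kit}, measuring them gives every $2\beta^2\Psi(t)$ modulo $2\pi$ within $1/10$, with failure probability $1/n$. Going through the scales in turn determines $\Psi(t)$ within $1/M$.

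Every coherent state that occurs has mean photon number at most $4\beta^2\le2M$. After each token, measure whether there are more than $M'=O(M+\log n)$ photons, and abort if so. By the Poisson tail bound we can choose $M'$ so that each such test moves the ideal state by an arbitrarily small inverse polynomial. The total error over the stream is then $o(1)$. The truncated Fock space has dimension at most $(|\mathcal V|+1)^{M'}$, so all copies together use $\tilde O(r/\epsilon)$ qubits.

Take $s=\lceil400(n/\epsilon^2)^{1/3}\rceil$. If $\epsilon\ge n^{-1/4}$, then $10/\sqrt s\le\epsilon/2$ and $r/\epsilon=O(s)$.

\begin{theorem}\label{twopass}
For $\epsilon\ge n^{-1/4}$, in turnstile streams, $aBc_\epsilon$ has a two-pass quantum algorithm with space $\tilde O((n/\epsilon^2)^{1/3})$.
\end{theorem}

\section{An Equator Theorem for Gaussian Matrices}

The equator theorems of \cite{KR,KL} say that a density on the sphere is well represented by its restriction to a random equator. We need a statement of this kind for functions of a matrix: nearly all of the Hermite degree lies in the restriction of the matrix to a random hyperplane $c^\perp$. On average the remaining degree $N_c$ equals $N/n$. The next theorem shows that it has an exponential tail at scale $1+N/n$. Recall that $R_c=N_c(1+N/n)^{-1}$.

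\begin{theorem}\label{equator}
For every $f\in L^2(\gamma)$, every integer $k\ge1$ and uniformly random $c\in S^{n-1}$,
\[\E_c\langle f,R_c^kf\rangle\le(4k)^k\|f\|^2.\]
\end{theorem}

\begin{proof}
Since $R_c$ commutes with $N$, we may assume that $Nf=mf$ and $\|f\|=1$. Define a matrix-valued function $\mathcal Dh$ by $(\mathcal Dh)_{ii'}=\sum_j\partial_{ij}\partial_{i'j}h$.

\begin{claim}\label{cl:D}
If $h$ is a vector-valued polynomial of degree at most $m$, then $\|\mathcal Dh\|\le(n+m)\|h\|$.
\end{claim}

\begin{proof}
Let $u_1,\dots,u_n$ have degree at most $m$. The commutation relations give
\[\sum_j\Big\|\sum_i\partial_{ij}^*u_i\Big\|^2=n\sum_i\|u_i\|^2+\sum_{i,i',j}\langle\partial_{i'j}u_i,\partial_{ij}u_{i'}\rangle\le(n+m)\sum_i\|u_i\|^2,\]
because the last sum is at most $\sum_i\|\nabla u_i\|^2$ by Cauchy--Schwarz. By duality, $\sum_i\|\sum_j\partial_{ij}h_j\|^2\le(n+m)\sum_j\|h_j\|^2$ for all $h_j$ of degree at most $m$. Take $h_j=\partial_{i'j}h$ and sum over $i'$. This gives $\|\mathcal Dh\|^2\le(n+m)\|\nabla h\|^2\le(n+m)m\|h\|^2$.
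\end{proof}

For $x\in\mathbb R^n$ let
\[P(x)=\sum_{i_1,\dots,i_k}\Big\|\sum_{j_1,\dots,j_k}x_{j_1}\cdots x_{j_k}\,\partial_{i_1j_1}\cdots\partial_{i_kj_k}f\Big\|^2.\]
For a unit vector $c$ this is the squared norm of the $k$-th derivative of $f$ in the variables $Xc$. Hence
\[P(c)=\langle f,N_c(N_c-1)\cdots(N_c-k+1)f\rangle.\]

Let $x$ be standard Gaussian. Expand the square in $P(x)$ and apply Wick's formula. We obtain a sum over the $(2k-1)!!\le k^k$ pairings of the $2k$ column indices. Suppose a pairing has $l$ pairs inside the first factor. Then it also has $l$ pairs inside the second factor, and $k-2l$ pairs across. Its term is the inner product of two tensors, each of which is $\nabla^{k-2l}\mathcal D^lf$ with its indices permuted. By Cauchy--Schwarz and Claim \ref{cl:D} the term has modulus at most $m^{k-2l}(n+m)^{2l}\le(n+m)^k$.

The polynomial $P$ is homogeneous of degree $2k$, and $\E|x|^{2k}\ge n^k$. So
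\[\E_cP(c)=\E P(x)/\E|x|^{2k}\le k^k(1+m/n)^k.\]
Every integer $z\ge0$ satisfies $z^k\le(2k)^k+2^kz(z-1)\cdots(z-k+1)$. Therefore $\E_c\langle f,N_c^kf\rangle\le2(2k)^k(1+m/n)^k$, and we divide by $(1+m/n)^k$.
\end{proof}

The exponential tail allows the function to be chosen after $c$, as long as it comes from a fixed subspace of dimension $2^S$.

\begin{corollary}\label{adaptive}
Let $V:\mathbb C^{2^S}\to L^2(\gamma)$ be a linear isometry with $\|\nabla V\psi\|^2\le\Lambda$ for all unit vectors $\psi$. Then
\[\E_c\max_{|\psi|=1}\langle V\psi,N_cV\psi\rangle\le8S(1+\Lambda/n).\]
\end{corollary}

\begin{proof}
Put $U=(1+N/n)^{1/2}V$. Then $\|U\psi\|^2\le1+\Lambda/n$ and $\langle V\psi,N_cV\psi\rangle=\langle U\psi,R_cU\psi\rangle$. Let $f_1,\dots,f_{2^S}$ be an orthonormal basis of the range of $U$. Every unit vector $f$ in this range satisfies
\[\langle f,R_cf\rangle^S\le\langle f,R_c^Sf\rangle\le\sum_s\langle f_s,R_c^Sf_s\rangle,\]
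by Jensen's inequality and because the norm of a positive matrix is at most its trace. By Theorem \ref{equator} the right side has expectation at most $(8S)^S$. Hence $\E_c\max_f\langle f,R_cf\rangle\le8S$.
\end{proof}

\section{Dilations of Small Energy}

Corollary \ref{adaptive} concerns pure states, while an algorithm applies channels. In this section we purify a smoothed family of channels in such a way that the energy $\Lambda$ depends on the number of qubits and not on $n$. We begin with states, for which the proof is a matrix form of de Bruijn's identity \cite{Stam}.

\begin{lem}\label{fisher}
Let $X\mapsto\sigma(X)$ be a Borel family of $d\times d$ density matrices whose eigenvalues are bounded away from 0. For $t>0$ let $\sigma_t=e^{-tN}\sigma$. Then
\[\E_\gamma\sum_{i,j}\big\|\partial_{ij}\sqrt{\sigma_t}\big\|_F^2\le\frac{\ln d}{2t}.\]
\end{lem}

\begin{proof}
The function $\sigma_t$ has bounded derivatives of all orders, and its eigenvalues are bounded away from 0. This justifies the differentiations below. Let $\tau$ be positive definite with eigenvalues $\lambda_r$, and let $H$ be Hermitian with entries $H_{rs}$ in an eigenbasis of $\tau$. The quantum Fisher information is
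\[\mathcal F(\tau,H)=\sum_{r,s}\frac{2|H_{rs}|^2}{\lambda_r+\lambda_s}=\max_{A=A^*}\big(2\tr AH-\tr A^2\tau\big).\]
The second expression shows that $\mathcal F$ is jointly convex. Let $J(t)=\E\sum_{i,j}\mathcal F(\sigma_t,\partial_{ij}\sigma_t)$. We have $\partial_{ij}\sigma_{t+u}=e^{-u}e^{-uN}\partial_{ij}\sigma_t$, so $J$ is nonincreasing by Jensen's inequality.

The function $h(t)=\E\tr\sigma_t\ln\sigma_t$ takes values in $[-\ln d,0]$. Gaussian integration by parts gives
\[-h'(t)=\E\sum_{i,j}\tr(\partial_{ij}\sigma_t\,\partial_{ij}\ln\sigma_t)=\E\sum_{i,j}\sum_{r,s}|(\partial_{ij}\sigma_t)_{rs}|^2\,\frac{\ln\lambda_r-\ln\lambda_s}{\lambda_r-\lambda_s}\ge J(t).\]
Here the quotient is $1/\lambda_r$ if $\lambda_r=\lambda_s$, and we used that the logarithmic mean is at most the arithmetic mean. Thus $tJ(t)\le\ln d$. Finally $(\partial_{ij}\sqrt{\sigma_t})_{rs}=(\partial_{ij}\sigma_t)_{rs}/(\sqrt{\lambda_r}+\sqrt{\lambda_s})$, so the left side in the lemma is at most $J(t)/2$.
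\end{proof}

For a fixed input state, Lemma \ref{fisher} gives a good purification of the output of a channel. We need one dilation that is good for all input states at once, and we obtain it by convexity. Optimizing over dilations in this way is familiar from the Fisher information of channels, as studied by Fujiwara and Imai \cite{FI}.

\begin{theorem}\label{dilation}
Let $X\mapsto\Phi_X$ be a Borel family of channels on $S$ qubits, each of which replaces its input by the totally mixed state with probability $1/100$. Let $0<\delta<1$, $\rho=\sqrt{1-\delta^2}$ and $\bar\Phi_W=\E_G\Phi_{\rho W+\delta G}$. Then there are a finite-dimensional space $\mathcal K$ and a smooth family of isometries $V_W:\mathbb C^{2^S}\to\mathbb C^{2^S}\otimes\mathcal K$ such that $\bar\Phi_W(\omega)=\tr_{\mathcal K}V_W\omega V_W^*$ for all $\omega$, and
\[\E_{W\sim\gamma}\sum_{i,j}|\partial_{ij}V_W\psi|^2\le3S/\delta^2\qquad\text{for all unit vectors }\psi.\]
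\end{theorem}

\begin{proof}
Call a smooth family of isometries a dilation if it has bounded first derivatives and implements $\bar\Phi$ as above, for some finite-dimensional $\mathcal K$. Its energy is the positive semidefinite matrix $\mathcal E(V)=\E\sum_{i,j}(\partial_{ij}V_W)^*(\partial_{ij}V_W)$.

\begin{claim}\label{cl:one}
For every density matrix $\omega$ of full rank there is a dilation with $\tr\omega\mathcal E(V)\le S\ln4/\delta^2$.
\end{claim}

\begin{proof}
Let $\ket\omega$ purify $\omega$ with a reference system of $S$ qubits. Put $\sigma(X)=(\mathrm{id}\otimes\Phi_X)(\ket\omega\bra\omega)$. Its eigenvalues are bounded away from 0, because of the totally mixed component of $\Phi_X$. Let $t=-\ln\rho\ge\delta^2/2$, so that $\sigma_t(W)=(\mathrm{id}\otimes\bar\Phi_W)(\ket\omega\bra\omega)$.

Read the matrix $\sqrt{\sigma_t(W)}$ as a vector. It purifies $\sigma_t(W)$ with an environment $\mathcal K$ of dimension $4^S$. Since $\ket\omega$ has full Schmidt rank, this vector equals $(I\otimes V_W)\ket\omega$ for a unique operator $V_W$, which depends linearly on the vector. For the same reason, a linear map on matrices is determined by its action on one half of $\ket\omega\bra\omega$. So $V_W$ implements $\bar\Phi_W$, and it is an isometry because $\bar\Phi_W$ preserves the trace. By Lemma \ref{fisher},
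\[\tr\omega\mathcal E(V)=\E\sum_{i,j}\|\partial_{ij}\sqrt{\sigma_t}\|_F^2\le\frac{\ln4^S}{2t}\le\frac{S\ln4}{\delta^2}.\qedhere\]
\end{proof}

The set of energies is convex. Indeed, $\sqrt q\,V\oplus\sqrt{1-q}\,V'$ is a dilation with environment $\mathcal K\oplus\mathcal K'$, and its energy is $q\mathcal E(V)+(1-q)\mathcal E(V')$. Let $\Lambda=3S/\delta^2$, and suppose that no energy lies in the open convex set $\{H:H\prec\Lambda I\}$. Then there is a Hermitian $\omega_0\neq0$ with $\tr\omega_0\mathcal E(V)\ge\tr\omega_0H$ for all $V$ and all $H\prec\Lambda I$. This forces $\omega_0\succeq0$. After normalizing $\tr\omega_0=1$ we get $\tr\omega_0\mathcal E(V)\ge\Lambda$. The state $\omega=(\omega_0+I/2^S)/2$ has full rank, and $\tr\omega\mathcal E(V)\ge\Lambda/2$ for all $V$. As $\ln4<3/2$, this contradicts Claim \ref{cl:one}.
\end{proof}

\section{The Lower Bounds}

\subsection{A Matrix in Two Shares}

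We first treat streams in which the matrix arrives as two summands, each of which may be read at once.

\begin{defn}
The problem $\mathrm{Split}(n,\epsilon,T)$ has four tokens $c,B_1,B_2,a$, in this order. The promise is that $a,c\in S^{n-1}$, that $\|B_1\|,\|B_2\|\le T$, and that $\|B_1+B_2\|\le1$. The task is to approximate $a^T(B_1+B_2)c$ within $\epsilon$.
\end{defn}

For several passes we use the following standard decomposition, compare \cite{Kre}.

\begin{lem}\label{expand}
On streams $c,B_1,B_2,a$, the acceptance probability of a $p$-pass algorithm with space $S$ has the form $\sum_{z=1}^{2^{4pS}}f_z(B_1)h_z(c,B_2,a)$ with $|f_z|,|h_z|\le1$.
\end{lem}

\begin{proof}
Write each of the $p$ channels that read $B_1$ as
\[\Phi(\omega)=\sum_{x,x',y,y'}\bra y\Phi(\ket x\bra{x'})\ket{y'}\;\ket y\bra x\omega\ket{x'}\bra{y'},\]
and expand. Let $f_z$ be the product of the $p$ chosen coefficients, and let $h_z$ be the remaining factor. Channels and the maps $\omega\mapsto\ket y\bra x\omega\ket{x'}\bra{y'}$ do not increase the trace norm, so both factors are bounded by 1.
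\end{proof}

\begin{theorem}\label{split}
Let $n^{-1/2}\le\epsilon\le1/20$ and $T\ge2$. A quantum algorithm for $\mathrm{Split}(n,\epsilon,T)$ with space $S$ satisfies
\begin{enumerate}
\item $S=\Omega(\min\{T^2/\epsilon^2,\ \sqrt n/\epsilon\})$ if it makes one pass,
\item $pS=\Omega(\min\{T/\epsilon,\ (n/\epsilon^2)^{1/3}\})$ if it makes $p$ passes.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=1/T$, $\rho=\sqrt{1-\delta^2}$ and $\lambda=1/(4\delta\sqrt n)$. Choose independently a uniform $c\in S^{n-1}$, standard Gaussian matrices $Y,G$, and a standard Gaussian vector $g$. For an angle $\alpha$ let
\[Y_\alpha=Y(I-cc^T)+\cos\alpha\;Ycc^T,\qquad W_\alpha=Y_\alpha+\sin\alpha\;gc^T.\]
For all fixed $c$ and $\alpha$ the matrix $W_\alpha$ is standard Gaussian. Define $\eta\in(0,\pi/2)$ by $\rho\sin\eta=16\epsilon\delta$. Then $\eta\le30\epsilon\delta$. Let $\phi(\alpha)$ be the probability of a positive output on the stream with
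\[B_1=\lambda(\rho W_\alpha+\delta G),\qquad B_2=-\lambda\rho Y_\eta,\qquad a=g/|g|.\]
Only $B_1$ depends on $\alpha$ and on $G$.

For $\alpha=\pm\eta$ we have $Y_\alpha=Y_\eta$, and hence
\[B:=B_1+B_2=\frac G{4\sqrt n}\pm\frac{4\epsilon}{\sqrt n}\,gc^T.\]
The following hold together with probability at least $0.99$. The three standard Gaussian matrices $G$, $Y$ and $B_1/\lambda$ have norm at most $3\sqrt n$, the ratio $|g|/\sqrt n$ lies in $[3/4,5/4]$, and $|a^TGc|\le4$. In that case $\|B_1\|,\|B_2\|\le T$ and $\|B\|\le3/4+5\epsilon\le1$. Moreover $\pm a^TBc\ge3\epsilon-n^{-1/2}\ge2\epsilon$, so a correct output has the sign of $\alpha$. Therefore
\begin{equation}\label{eq:gap}
\phi(\eta)-\phi(-\eta)\ge0.3.
\end{equation}

\medskip\noindent\underline{Case 1: one pass.}
Let $\Phi_X$ be the channel that reads $B_1=\lambda X$, modified to output the totally mixed state with probability $1/100$. The gap in (\ref{eq:gap}) is still at least $0.29$. Let $V$ be the dilation from Theorem \ref{dilation}. It does not depend on $c$.

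Fix $c$. After reading $c$ the memory is a mixture of pure states $\psi$, independent of $Y,g,G$. Fix one such $\psi$ and put $f(W)=V_W\psi$. Given $Y$ and $g$, and averaged over $G$, the memory after reading $B_1$ is the reduced state of $f(W_\alpha)$. The rest of the algorithm is a measurement that depends only on $Y,g,c$. So the acceptance probabilities for $\alpha=\pm\eta$ differ by at most $|f(W_\eta)-f(W_{-\eta})|$.

The matrices $W_\eta$ and $W_{-\eta}$ agree on $c^\perp$, and their values at $c$ have correlation $\cos2\eta$. By (\ref{eq:noise}),
\[\E_{Y,g}|f(W_\eta)-f(W_{-\eta})|^2\le4\eta^2\langle f,N_cf\rangle.\]
Take the worst $\psi$ for each $c$, average over $c$, and apply Corollary \ref{adaptive} with $\Lambda=3S/\delta^2$. This gives
\[0.29^2\le4\eta^2\cdot8S\Big(1+\frac{3S}{\delta^2n}\Big)\le C\epsilon^2\Big(\frac S{T^2}+\frac{S^2}n\Big),\]
which is the first statement.

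\medskip\noindent\underline{Case 2: $p$ passes.}
Decreasing $T$ only strengthens the promise, so we may assume from the start that $T^3\le\epsilon n$. Apply Lemma \ref{expand}, regard $f_z$ as a function of $X=B_1/\lambda$, and put $\bar f_z=\rho^Nf_z$. Averaging over $G$ gives
\[\phi(\alpha)=\sum_z\E\big[\bar f_z(W_\alpha)\,h_z(c,B_2,a)\big].\]
Let $k=8pS+15$, $m=k/\delta^2$ and $d=\lceil8k(1+m/n)\rceil$. Define $\tilde\phi$ by the same formula with $\mathbb I[N_c\le d]\bar f_z$ in place of $\bar f_z$. This function is a polynomial of degree at most $d$ in $W_\alpha c=\cos\alpha\,Yc+\sin\alpha\,g$. Its coefficients depend on the restriction of $W_\alpha$ to $c^\perp$, which does not involve $\alpha$. Hence $\tilde\phi$ is a trigonometric polynomial of degree at most $d$.

If $N_c>d$, then $N>m$ or $R_c>8k$. By Theorem \ref{equator} and Markov's inequality,
\[\E_c\big\|\mathbb I[N_c>d]\bar f_z\big\|^2\le\rho^{2m}+2^{-k}\le2^{1-k}.\]
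Since $W_\alpha$ is standard Gaussian given $c$, we get $|\phi(\alpha)-\tilde\phi(\alpha)|\le2^{4pS}2^{(1-k)/2}<0.01$ for all $\alpha$. In particular $|\tilde\phi|\le1.01$. By (\ref{eq:gap}) and Fact \ref{bern},
\[0.28\le2.02\,\eta d\le C\epsilon\Big(\frac{pS}T+\frac{T(pS)^2}n\Big)\le C\Big(\frac{\epsilon pS}T+\Big(\frac{\epsilon pS}T\Big)^2\Big),\]
where the last step uses $T^3\le\epsilon n$. Thus $pS=\Omega(T/\epsilon)$.
\end{proof}

Take $T=n$ and send the entries of $B_1$ and $B_2$ as $2n^2$ updates.

\begin{corollary}\label{turnstile}
Let $n^{-1/2}\le\epsilon\le1/20$. In turnstile streams, a quantum algorithm for $aBc_\epsilon$ needs space $\Omega(\sqrt n/\epsilon)$ in one pass, and space $\Omega((n/\epsilon^2)^{1/3}/p)$ in $p$ passes.
\end{corollary}

\subsection{Two Sweeps}

Large summands that cancel can be hidden in a matrix of norm at most 1, by giving them complementary sets of positions. Let $m\ge32$ be a power of two, let $H$ be the Sylvester--Hadamard matrix of order $m/2$, and put
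\[\Sigma=H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.\]
Then $\Sigma\one=0$ and $\|\Sigma\|=\sqrt{2m}$. Tile the $n\times n$ positions periodically with $\Sigma$, and let $F_m$ be the set of positions that receive $+1$.

\begin{theorem}\label{sweeps}
Consider $aBc_{1/40}$, presented in two sweeps with respect to $F_m$. If $m\le n^{1/3}$, its one-pass quantum space complexity is $\Omega(m)$ and $\tilde O(m)$. If $m\le n^{2/5}$, every $p$-pass quantum algorithm needs space $\Omega(\sqrt m/p)$.
\end{theorem}

\begin{proof}
Let $n'=\lfloor n/m\rfloor$ and $T=\sqrt{m/8}$, and let $J$ be the $m\times m$ all-ones matrix. Given an instance of $\mathrm{Split}(n',1/20,T)$, put $\tilde a=a\otimes\one/\sqrt m$, $\tilde c=c\otimes\one/\sqrt m$ and
\[\tilde B=B_1\otimes\frac{J+\Sigma}{2m}+B_2\otimes\frac{J-\Sigma}{2m}=(B_1+B_2)\otimes\frac J{2m}+(B_1-B_2)\otimes\frac\Sigma{2m}.\]
Pad with zeros to dimension $n$. By the first expression, the first sweep depends only on $B_1$ and the second only on $B_2$. By the second expression,
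\[\|\tilde B\|\le\tfrac12+T\sqrt{2/m}=1,\qquad\tilde a^T\tilde B\tilde c=\tfrac12a^T(B_1+B_2)c.\]
So Theorem \ref{split} gives $S=\Omega(\min\{m,\sqrt{n/m}\})$ for one pass, and $pS=\Omega(\min\{\sqrt m,(n/m)^{1/3}\})$ in general. These are the stated lower bounds.

For the upper bound let $\|B\|\le1$. The part of $B$ in either sweep has the form $\sum_{s=1}^mD_sBP_s$. Here $P_s$ projects onto the coordinates congruent to $s$ modulo $m$, and $D_s$ is diagonal with entries 0 and 1. Since $\sum_s|P_sx|\le\sqrt m\,|x|$, this part has norm at most $\sqrt m$. Each sweep is a row order stream with some zeros left out, and zeros cause no rotation. Divide by $\sqrt m$ and apply Theorem \ref{row} to each sweep, with error $1/(80\sqrt m)$ and success probability $5/6$.
\end{proof}

\subsection{Orthogonal Matrices}

We now prove the turnstile bound for several passes under the original promise of \cite{KL}. Gaussian noise is no longer available, and random plane rotations take its place.

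Let $U,V$ be independent Haar orthogonal matrices, with columns $u_j,v_j$ numbered from 0. Let $q=\lfloor n/32\rfloor$, and let $O_1,\dots,O_q$ be independent uniform rotations of the plane. For real $t$ put
\[a=u_0,\qquad c=v_0,\qquad B^{(t)}=U\operatorname{diag}(t,O_1,\dots,O_q,I)V^T.\]
Then $B^{(\pm1)}$ is orthogonal and $a^TB^{(\pm1)}c=\pm1$.

For a real matrix $\xi$ let $Z=U^T\xi V$ and $s_l=Z_{2l-1,2l-1}+Z_{2l,2l}$. If $O_l$ has angle $\theta$, its contribution to $\langle\xi,B^{(t)}\rangle$ is $s_l\cos\theta+s_l'\sin\theta$ for some $s'_l$. The Bessel function $J_0(x)=\E_\theta e^{\ii x\cos\theta}$ satisfies $|J_0(x)|\le e^{-\kappa\min\{x^2,1\}}$. So averaging over the rotations alone gives
\[\E_Oe^{\ii\langle\xi,B^{(t)}\rangle}=e^{\ii t\,a^T\xi c}\,b(\xi),\qquad|b(\xi)|^2\le\prod_{l=1}^qe^{-\kappa\min\{s_l^2,1\}},\]
where $b(\xi)$ depends on $U,V$ and not on $t$. The next lemma says that a frequency which is sensitive to $t$ is almost always damped by the rotations.

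\begin{lem}\label{bessel}
For every $\xi$ we have $\E_{U,V}\big[\,|b(\xi)|^2\;\mathbb I[|a^T\xi c|>1/10]\,\big]\le e^{-\kappa n^{1/3}}$.
\end{lem}

\begin{proof}
Let $P$ be a uniformly random projection of rank $j$ in $\mathbb R^m$, and let $x$ be a unit vector. Then $|Px|^2$ is beta distributed, with $\E|Px|^{2k}=\prod_{s=0}^{k-1}\frac{j+2s}{m+2s}$. This is at most $((j+2k)/m)^k$, and for $j=1$ it is at most $(k/m)^k$. By Minkowski's inequality over the rows of a matrix $A$, the same upper bounds hold for $\E\|AP\|_F^{2k}/\|A\|_F^{2k}$. In particular, independent uniform $u,v\in S^{m-1}$ satisfy
\begin{equation}\label{eq:mom}
\E(u^TAv)^2=\|A\|_F^2/m^2,\qquad\E(u^TAv)^{2k}\le(k\|A\|_F/m)^{2k}.
\end{equation}

Suppose first that $\|\xi\|_F\le n^{2/3}$. Then (\ref{eq:mom}) with $k=\lfloor n^{1/3}/20\rfloor$ gives $\Pr[|a^T\xi c|>1/10]\le4^{-k}$, and we are done.

Now suppose that $\|\xi\|_F>n^{2/3}$. Let $Z^{(l)}$ be the submatrix of $Z$ with both indices at least $2l$. Let $E_l$ be the event $\|Z^{(l)}\|_F^2\ge\|\xi\|_F^2/2$. It is determined by the $u_j,v_j$ with $j<2l$, and $E_q$ implies $E_l$ for all $l\le q$. The loss $\|\xi\|_F^2-\|Z^{(q)}\|_F^2$ is at most $\|P\xi\|_F^2+\|\xi P'\|_F^2$ for two uniformly random projections of rank $2q$. So its $L^q$ norm is at most $(8q/n)\|\xi\|_F^2\le\|\xi\|_F^2/4$. Hence $E_q$ fails with probability at most $2^{-q}$.

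Condition on the $u_j,v_j$ with $j<2l$, and assume $E_l$. Then $Z_{2l,2l}$ is symmetric. By (\ref{eq:mom}) in dimension $n-2l$, it has variance $\nu\ge n^{-2/3}/2$ and fourth moment at most $16\nu^2$. The Paley--Zygmund inequality gives $|Z_{2l,2l}|\ge n^{-1/3}/2$ with probability at least $1/64$. By symmetry, $|s_l|\ge n^{-1/3}/2$ with probability at least $1/128$. So the $l$-th factor in the bound for $|b(\xi)|^2$ has conditional expectation at most $1-\kappa n^{-2/3}$. Applying this for $l=q,\dots,1$ yields
\[\E|b(\xi)|^2\le2^{-q}+(1-\kappa n^{-2/3})^q\le e^{-\kappa n^{1/3}}.\qedhere\]
\end{proof}

\begin{theorem}\label{orth}
In turnstile streams, every $p$-pass quantum algorithm for $aBc$ needs space $\Omega(n^{1/3}/p)$.
\end{theorem}

\begin{proof}
Let $Y$ be uniform in $[0,n^3)^{n\times n}$. Send the entries of $B_1=(Y+B^{(t)})\bmod n^3$ and then those of $B_2=-Y$ as updates. Let $\phi(t)\in[0,1]$ be the probability of output 1. For $t=\pm1$ we have $B_1+B_2=B^{(t)}$ except with probability at most $1/n$. So $\phi(1)-\phi(-1)\ge0.3$.

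Apply Lemma \ref{expand}, and regard $f_z$ and $Y\mapsto h_z(c,-Y,a)$ as functions on the torus $(\mathbb R/n^3\mathbb Z)^{n\times n}$. By Parseval's identity,
\[\phi(t)=\E_{U,V}\sum_z\sum_\xi\hat f_z(\xi)\,\hat h_z(-\xi)\,b(\xi)\,e^{\ii t\,a^T\xi c},\]
where $\xi$ runs over $2\pi n^{-3}\mathbb Z^{n\times n}$. Both coefficient sequences have $\ell^2$ norm at most 1, so the series converges absolutely. The coefficients $\hat f_z$ do not depend on $U,V$.

Let $\tilde\phi$ keep only the terms with $|a^T\xi c|\le1/10$. By Cauchy--Schwarz and Lemma \ref{bessel}, for all real $t$,
\[|\phi(t)-\tilde\phi(t)|\le\sum_z\Big(\sum_\xi|\hat f_z(\xi)|^2\,\E\big[|b(\xi)|^2\,\mathbb I[|a^T\xi c|>1/10]\big]\Big)^{1/2}\le2^{4pS}e^{-\kappa n^{1/3}/2}.\]
If $pS$ is below a small enough multiple of $n^{1/3}$, this is at most $0.01$. Then $|\tilde\phi|\le1.01$ on $\mathbb R$, and Fact \ref{bern} with $d=1/10$ gives $\phi(1)-\phi(-1)\le0.202+0.02$. This is a contradiction.
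\end{proof}

\section{Conclusion}

For the original $aBc$ problem and any constant number $p\ge2$ of passes, the quantum space complexity is polylogarithmic in row order (Theorem \ref{row}) and $\tilde\Theta(n^{1/3})$ under additive updates (Theorems \ref{twopass} and \ref{orth}). The classical complexity is $\tilde\Theta(\sqrt n)$ in both cases. For matrices of norm at most 1 and $n^{-1/2}\le\epsilon\le1/20$, one pass over additive updates costs $\tilde\Theta(\sqrt n/\epsilon)$ with or without quantum memory (Theorem \ref{classical} and Corollary \ref{turnstile}). For such matrices and error $1/40$, every exponent between 0 and $1/3$ is the one-pass quantum exponent of some fixed order of the entries (Theorem \ref{sweeps}).

The bounds for several passes use the algorithm only through Lemma \ref{expand}. That lemma remains true if all steps other than the reading of $B_1$ have unlimited extra memory. As an example, fix matrices $\Theta_1,\dots,\Theta_{2^S}$ in advance, and consider the query $\ket j\mapsto e^{\ii\langle\Theta_j,B\rangle}\ket j$. It factors into a query to $B_1$ and a query to $B_2$. So even an algorithm that knows $a$ and $c$ needs $\Omega(n^{1/3}/S)$ adaptive queries of this kind to solve $aBc$.

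\section{Open Problems}

\begin{enumerate}
\item Does the one-pass turnstile bound $\Omega(\sqrt n)$ hold for orthogonal matrices? Theorem \ref{orth} gives $\Omega(n^{1/3})$. One route is a version of Theorem \ref{dilation} for noise on the orthogonal group.
\item Is there an order of the entries in which one pass needs $n^{1/2-o(1)}$ qubits? Does Theorem \ref{sweeps} extend to orthogonal matrices?
\item Can $aBc$ be solved in one pass in row order with $O(\log n)$ qubits?
\item Determine the quantum turnstile complexity of longer products $a^TB_k\cdots B_1c$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABI} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58, 1999.
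\bibitem{AL} J. M. Arrazola and N. L\"utkenhaus. Quantum communication with coherent states and linear optics. \emph{Phys. Rev. A} 90, 2014.
\bibitem{Boas} R. P. Boas. \emph{Entire Functions}, Chapter 11. Academic Press, 1954.
\bibitem{DKM} P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{FI} A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. \emph{J. Phys. A} 41, 2008.
\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KP} J. Kallaugher and O. Parekh. The quantum and classical streaming complexity of quantum and classical Max-Cut. FOCS 2022.
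\bibitem{KPV} J. Kallaugher, O. Parekh and N. Voronova. Exponential quantum space advantage for approximating maximum directed cut in the streaming model. STOC 2024. arXiv:2311.14123.
\bibitem{Kit} A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011. arXiv:1009.3640.
\bibitem{KL} H. Klauck and D. Lim. The $aBc$ problem and equator sampling R\'enyi divergences. arXiv preprint, December 2019.
\bibitem{Kre} I. Kremer. \emph{Quantum Communication}. Master's thesis, Hebrew University, 1995.
\bibitem{KwP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.
\bibitem{LG} F. Le Gall. Exponential separation of quantum and classical online space complexity. SPAA 2006.
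\bibitem{LNW} Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
\bibitem{Raz} A. A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izvestiya: Mathematics} 67, 2003.
\bibitem{Stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 1959.
\bibitem{Vor} N. Voronova. Four ways to stream: Exponential separations from random order and quantum memory. arXiv:2610.06727, 2026.
\bibitem{Wang} C. Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.
\bibitem{Zhao} H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean and H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639, 2026.
\bibitem{ZYC} X. Zhao, Y. Yang and G. Chiribella. Quantum metrology with indefinite causal order. \emph{Phys. Rev. Lett.} 124, 2020.
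\bibitem{Zyg} A. Zygmund. \emph{Trigonometric Series}, Vol.~II, Chapter X. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
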